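# Exponential Families, Bounded Relative Error and Unions of Convex Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one finite-dimensional exponential family of importance sampling densities can serve a whole class of rare events in $\mathbb R^d$, for fixed $d\ge2$. For every input density $f$ and every such family, with arbitrary measurable statistics, the relative error is unbounded over unions of two convex sets. Over unions of $k\ge3$ convex sets the worst relative second moment is at least $p^{-1+2/k+o(1)}$, where $p$ is the probability of the event. If $f^{-1/(d+1)}$ is convex, as it is for all log-concave densities, these thresholds in $k$ are exact. One explicit family then has bounded relative error for all convex events, and another is logarithmically efficient for all unions of two.

**Keywords:** rare event simulation, importance sampling, exponential family, relative error, Rényi divergence, mixtures, Radon transform.

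## 1 Introduction

Suppose a random vector $X$ in $\mathbb R^d$ has density $f$, and we want the small probability $p(A)=\Pr(X\in A)$. Importance sampling (IS) draws $X$ from another density $q$ and reports $I(X\in A)f(X)/q(X)$. The relative second moment of this estimator is

$$R(A,q)=\frac1{p(A)^2}\int_A\frac{f(x)^2}{q(x)}\,dx. \tag{1}$$

Its relative error is $\sqrt{R-1}$, and $\ln R$ is the Rényi divergence of order 2 between the law of $X$ given $A$ and $q$. Crude Monte Carlo has $R=1/p(A)$.

The density $q$ is commonly selected from an exponential family $\mathcal F$,

$$f_\theta(x)=\frac{e^{\theta\cdot T(x)}f_*(x)}{m(\theta)},\qquad m(\theta)=\int e^{\theta\cdot T}f_*\,dx<\infty. \tag{2}$$

Here $T:\mathbb R^d\to\mathbb R^N$ is any measurable statistic and $N$ is any finite number. The carrier $f_*\ge0$ is any measurable function that is positive wherever $f$ is. Put $R(A,\mathcal F)=\inf_\theta R(A,f_\theta)$. The parameter may thus depend on the event, but the statistic may not.

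McLeish (2010) showed that the standard twist $T(x)=x$ has unbounded relative error even for exponential and normal tails, and that a statistic imitating the survivor function cures this. He then posed the problem of choosing the best family for a class $\mathcal C$ of events (equation (9) of the 2008 preprint). With vector statistics allowed, it reads

$$\inf_{\mathcal F}\ \sup_{A\in\mathcal C}\ \ln R(A,\mathcal F). \tag{3}$$

In several dimensions an event can occur in several ways, and it is usual to sample from a mixture with one component for each. Sadowsky and Bucklew (1990) and Glasserman and Wang (1997) show that a single standard twist can fail for such events. Glasserman and Juneja (2008) show that one twist cannot serve a range of thresholds. These results concern a prescribed statistic. McLeish's examples raise the possibility that a better statistic would make mixtures unnecessary.

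Lower bounds for arbitrary statistics are known on finite state spaces, when every distribution has to be approximated (Rauh (2011)). On the positive side, Li, Reimann, Schorlepp and Stadler (2026) and Wang, Katsevich and Tong (2026) obtain bounded or vanishing relative error, after a truncation of high probability. They assume a Gaussian input and a smooth event with a unique most likely point.

In this paper we show that no choice of statistic replaces a mixture. For every density in dimension $d\ge2$, every family (2) loses bounded relative error on unions of two convex sets, and loses logarithmic efficiency on unions of three. When $f^{-1/(d+1)}$ is convex we also construct families showing that both thresholds are exact. This determines the value of (3) for unions of any given number of convex sets.

## 2 Convex Events, Unions and Bounded Relative Error

**Definition 1.** A family $\mathcal F$ has *bounded relative error* on $\mathcal C$ if $\sup_{A\in\mathcal C}R(A,\mathcal F)<\infty$. It is *logarithmically efficient* on $\mathcal C$ if $\ln R(A,\mathcal F)=o(\ln(1/p(A)))$ uniformly as $p(A)\to0$. We write $\mathcal C_k$ for the class of events of positive probability that are unions of at most $k$ convex sets.

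The upper bounds will assume that

$$f^{-1/(d+1)}:\mathbb R^d\to(0,\infty]\quad\text{is convex.} \tag{4}$$

This is one of the concavity classes of Borell (1975). It contains all log-concave densities and the multivariate Student densities with at least one degree of freedom. Define

$$Y(x)=f(x)^{1/(d+1)}\,(1,x)\in\mathbb R^{d+1}.$$

Let $\mathcal F_D$ be the family with carrier $f$ whose statistics are the monomials in $Y$ of degree at most $D$.

**Proposition 1 (one convex set).** *Assume (4).*

*(a) For $A\in\mathcal C_1$ let $\Sigma_A=\mathbb E[Y(X)Y(X)^{\mathsf T}\mid X\in A]$, and let $q_A$ be the density proportional to $f\exp(-Y^{\mathsf T}\Sigma_A^{-1}Y)$. Then $f\le C_d\,p(A)\,q_A$ on $A$, where $C_d$ depends only on $d$. Hence the family with the $(d+1)(d+2)/2$ statistics $Y_iY_j$ has bounded relative error on $\mathcal C_1$.*

*(b) For each $\varepsilon>0$ there is $D=D(d,\varepsilon)$ such that $R(A,\mathcal F_D)\le1+\varepsilon$ for all $A\in\mathcal C_1$.*

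All proofs are in the appendix. A simple example suggests what goes wrong for unions.

**Example 1. (Crossing strips)** Let $X$ be uniform on $[-1,1]^2$ and let $A=\{|x_1|\le\delta\}\cup\{|x_2|\le\delta\}$. The natural polynomial twist is $\exp\{-(x_1x_2/\delta)^2\}$. It spreads its mass over the region $|x_1x_2|\le\delta$, whose area is of order $\delta\ln(1/\delta)$, while $A$ has area of order $\delta$. With $k\ge3$ strips through one point, the analogous twist covers a disc of radius of order $\delta^{1/k}$.

Our main result is that these losses occur for every exponential family.

**Definition 2.** Let $d\ge2$ and $k\ge2$. A *$k$-star* consists of a centre $z_0=(x_0,y_0)\in\mathbb R^2$ and distinct slopes $a_1,\dots,a_k$. Its events are the unions of slabs

$$A_\delta=\bigcup_{i=1}^k\{x\in\mathbb R^d:|s_i(x)|\le\delta\},\qquad s_i(x)=x_2-y_0-a_i(x_1-x_0).$$

"Almost every star" refers to Lebesgue measure on $\mathbb R^{k+2}$. Put

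$$\rho_2(\delta)=\ln(1/\delta),\qquad \rho_k(\delta)=\delta^{-1+2/k}\quad(k\ge3).$$

**Proposition 2 (main result).** *Let $f$ be any probability density on $\mathbb R^d$, $d\ge2$, let $\mathcal F$ be any family (2), and let $k\ge2$. For almost every $k$-star at whose centre the density of $(X_1,X_2)$ is positive, we have $p(A_\delta)\asymp\delta$ and*

$$R(A_\delta,\mathcal F)\ \ge\ \rho_k(\delta)^{1-o(1)}\qquad\text{as }\delta\to0. \tag{5}$$

The rate in (5) does not depend on the number of parameters. Part (a) of the next result shows that it is sharp.

**Proposition 3 (unions).** *Assume (4) and write $p=p(A)$.*

*(a) For every $k$-star with $p(A_\delta)\asymp\delta$, we have $R(A_\delta,\mathcal F_{2k})=O(\rho_k(\delta))$.*

*(b) For all $A\in\mathcal C_2$, we have $R(A,\mathcal F_{2(d+1)})\le C_d\ln^d(e/p)$.*

*(c) For all $A\in\mathcal C_k$, we have $R(A,\mathcal F_{2k(d+1)})\le C_{d,k}\,p^{-1+1/k}\ln^d(e/p)$.*

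**Corollary 1.** *Assume (4) and $d\ge2$.*

1. *The value of (3) on $\mathcal C_k$ is $0$ for $k=1$ and $\infty$ for every $k\ge2$.*
2. *A logarithmically efficient exponential family for $\mathcal C_k$ exists if and only if $k\le2$.*
3. *For every $A\in\mathcal C_k$, a mixture $q$ of at most $k$ members of the family in Proposition 1(a) has $R(A,q)\le C_dk$.*

The first two statements combine Propositions 1–3. For the third, average the densities $q_{A_i}$ over the convex pieces $A_i$ of positive probability.

The difficulty in Proposition 2 is that $T$ need not be smooth, or even continuous anywhere. We write the statistics as polynomial combinations of functions $w_1,\dots,w_m$ that satisfy no polynomial linear relation. The following result shows that no new relation appears when these functions are restricted to a typical line. A bound on $\theta\cdot T$ along a strip therefore bounds its polynomial coefficients, and the obstruction of Example 1 applies to them.

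**Proposition 4 (independence along lines).** *Let $E\subset\mathbb R^2$ and $w:E\to\mathbb R^m$ be measurable. Suppose that $\pi\cdot w\ne0$ almost everywhere on $E$ for every nonzero vector $\pi$ of polynomials in two variables. Then, for almost every line $\ell$ meeting $E$ in positive length, no nonzero vector $\pi$ of polynomials on $\ell$ satisfies $\pi\cdot w=0$ almost everywhere on $\ell\cap E$.*

This is related to the theory of planarizations, which are maps sending lines into hyperplanes. Timorin (2011) and Petrushchenko and Timorin (2014) classify the smooth ones with values in projective 3-space. We need targets of any dimension, and maps that are only measurable on a set that may have no interior. The plan of deriving regularity from a functional equation and then differentiating it is classical; see Járai (2005).

## 3 Examples

**Example 2. (Normal, Student and uniform inputs)** For a standard normal vector, the statistics of Proposition 1(a) are the quadratic polynomials multiplied by $e^{-|x|^2/(d+1)}$. This one family serves all half-spaces, polyhedra, thin tubes and other convex events, with the same constant. For a Student vector with $\nu\ge1$ degrees of freedom, the multiplier is $(1+|x|^2/\nu)^{-(\nu+d)/(d+1)}$. For a uniform vector on a convex body, the densities $q_A$ are truncated normal densities.

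**Example 3. (Largest reciprocal)** The events of a star are the tail events $\{L\ge t\}$ of the loss $L=\max_i1/|s_i(X)|$, with $t=1/\delta$. Suppose $p(A_\delta)\asymp\delta$. The scalar statistic $T=-1/L$, with carrier $f$ and $\theta=t$, gives $m(\theta)=O(1/t)$ and hence bounded relative error. This is McLeish's prescription applied to $L$.

Each such star therefore has its own good family. By Proposition 2, any given family has bounded relative error for only a null set of these stars. With $k=4$, for almost every star, the sample size needed for a fixed relative error is at least $p^{-1/2+o(1)}$.

## 4 Conclusion

Under (4), one exponential family gives bounded relative error for all convex events. In dimension at least two, no family does so for all unions of two convex events, whatever the input density. Under (4), mixtures restore bounded relative error.

The lower bound uses thin slabs and a statistic that stays fixed as the event becomes rarer. It does not address smaller classes, such as unions of half-spaces. The upper bounds concern variance in fixed dimension, not the cost of sampling or of evaluating $m(\theta)$. For $k\ge3$ and under (4), the best exponent of $1/p$ is exactly $1-2/k$ for almost every star. For the whole of $\mathcal C_k$ we have only placed it between $1-2/k$ and $1-1/k$.

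## 5 Appendix

We write $|B|$ for the Lebesgue measure of a set $B$. Positive constants $c,C$ may change from line to line unless they have been fixed.

### Proofs of Propositions 1 and 3

Put $n=d+1$. For $A\subset\mathbb R^d$ define

$$\hat A=\{tY(x):x\in A,\ f(x)>0,\ 0<t\le1\}\subset\mathbb R^n,$$

and let $\mathcal K$ be this set for $A=\mathbb R^d$. The map $(s,x)\mapsto(s,sx)$ has Jacobian $s^d$, so

$$\int_{\hat A}\varphi(y)\,dy=\int_Af(x)\int_0^1\varphi(tY(x))\,t^d\,dt\,dx. \tag{6}$$

In particular $|\hat A|=p(A)/n$.

If $A\in\mathcal C_1$, then $\hat A=\{(s,v):s>0,\ v/s\in A,\ sf(v/s)^{-1/n}\le1\}$. This set is convex by (4), because the perspective of a convex function is convex. It has finite positive volume, so it is bounded, and its closure contains $0$.

We use two standard facts (see Schneider (2014)). By John's theorem, a symmetric convex body $B$ lies in a centred ellipsoid contained in $\sqrt nB$. By the Rogers–Shephard inequality, $|\hat A-\hat A|\le4^n|\hat A|$. Applying them to the closure of $\hat A-\hat A$ gives centred ellipsoids $\mathcal E(A)$ with

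$$\hat A\subset\mathcal E(A)\subset\sqrt n\,\mathcal E(\mathbb R^d),\qquad|\mathcal E(A)|\le C_d\,p(A). \tag{7}$$

**Lemma 1.** *Let $H\ge0$ be a polynomial on $\mathbb R^n$. Suppose that $H\le\beta$ on $\hat A$, and that $H(ty)\le H(y)+\beta$ for all $y$ and $0\le t\le1$. If $q$ is proportional to $fe^{-H(Y)}$, then on $A\cap\{f>0\}$*

$$f/q\le ne^{2\beta}\int_{\mathcal K}e^{-H}dy.$$

*Consequently $R(A,q)$ is at most the right side divided by $p(A)$.*

**Proof.** Integrate $e^{-H(Y)}\le e^\beta e^{-H(tY)}$ against $nt^df(x)\,dt\,dx$. By (6), the normalizing constant of $q$ is at most $ne^\beta\int_{\mathcal K}e^{-H}$. Also $e^{H(Y)}\le e^\beta$ on $A\cap\{f>0\}$. ∎

The second hypothesis is automatic when $H$ is a sum of nonnegative homogeneous polynomials.

**Proof of Proposition 1.** (a) By (6), the uniform law on $\hat A$ has second moment matrix $n\Sigma_A/(n+2)$. Use coordinates in which $\mathcal E(A)$ is the unit ball. Then $|\hat A|\ge c$, so at most half of $\hat A$ lies in any slab of a sufficiently small fixed width. The eigenvalues of the second moment matrix therefore lie in $[c,1]$. Back in the original coordinates, $H(y)=y^{\mathsf T}\Sigma_A^{-1}y$ satisfies $H\le C$ on $\hat A$ and $\int e^{-H}\le C|\mathcal E(A)|$. Apply (7) and Lemma 1.

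(b) For any convex body $B$ there is a convex polynomial $H\ge0$ with

$$\max_BH<\varepsilon,\qquad\int_{\mathbb R^n}e^{-H}<(1+\varepsilon)|B|. \tag{8}$$

To construct it, choose affine functions $\lambda_j$ such that the polytope $\{\max_j|\lambda_j|\le1\}$ contains $B$ in its interior and has volume less than $(1+\varepsilon)|B|$. Take $H=\sum_j\lambda_j^{2r}$ with $r$ large.

The same $H$ satisfies (8) for all bodies close to $B$ in the Hausdorff metric. Every body has an affine image that contains the unit ball and lies in the ball of radius $n$, and such bodies form a compact set. Hence $\deg H$ can be bounded in terms of $n$ and $\varepsilon$.

Let $B$ be the closure of $\hat A$. Convexity gives $H(ty)\le H(y)+H(0)\le H(y)+\varepsilon$. Lemma 1 yields $R\le e^{2\varepsilon}(1+\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Proposition 3.** Let $u_1,\dots,u_r$ be independent, and either all uniform on $[-1,1]$ or all with density proportional to $e^{-u^2}$. An elementary calculation gives

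$$\Pr(|u_1\cdots u_r|\le t)\le C_r\,t\,(1+\ln_+(1/t))^{r-1}. \tag{9}$$

We convert such bounds to integrals using $e^{-s^2}=\int_{|s|}^\infty2\tau e^{-\tau^2}d\tau$. In each part Lemma 1 then finishes the proof. Convex pieces of probability zero may be discarded.

(a) Let $\lambda_i$ be the linear form with $\lambda_i(1,x)=s_i(x)$, and put $H=(\lambda_1\cdots\lambda_k/\delta)^2$. Since $\mathcal K$ is bounded, $H\le C$ on $\hat A_\delta$. The forms $\lambda_i$ are pairwise independent and span a space of dimension two. For $k=2$, (9) gives $\int_{\mathcal K}e^{-H}=O(\delta\ln(1/\delta))$. For $k\ge3$, polar coordinates give $O(\delta^{2/k})$, because $|\lambda_1\cdots\lambda_k|^{-2/k}$ is integrable on the circle.

(b) Let $A=A_1\cup A_2$. Choose linear coordinates of determinant one in which both $\mathcal E(A_1)$ and $\mathcal E(A_2)$ have their axes along the coordinate axes. By (7), $|y_1\cdots y_n|\le Cp$ on both. Let $\alpha_j$ be the larger of their $j$th semi-axes. The points $\pm\alpha_je_j$ lie in $\sqrt n\,\mathcal E(\mathbb R^d)$, so $\prod_j\alpha_j\le C$. Take

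$$H=(y_1\cdots y_n/p)^2+\sum_j(y_j/\alpha_j)^2.$$

Then $H\le C$ on $\hat A$. Substituting $y_j=\alpha_ju_j$ and using (9) gives $\int e^{-H}\le Cp\ln^d(e/p)$.

(c) Choose coordinates in which $\mathcal E(\mathbb R^d)$ is the unit ball. This changes volumes by a factor between $c$ and $C$. Let $\Phi_i$ be the product of the $n$ orthonormal coordinates along the axes of $\mathcal E(A_i)$. Then $|\Phi_i|\le1$ on $\mathcal K$ and $|\Phi_i|\le Cp$ on $\hat A_i$. Thus $H=(\Phi_1\cdots\Phi_k/p)^2\le C$ on $\hat A$. If $|\Phi_1\cdots\Phi_k|\le t$, then some $|\Phi_i|\le t^{1/k}$. So (9) gives $\int_{\mathcal K}e^{-H}\le Cp^{1/k}\ln^d(e/p)$. ∎

### Proof of Proposition 4

From here on $z=(x,y)$ denotes a point of the plane, and $\ell=(a,b)$ denotes the line $y=ax+b$. A *flag* $(x,a,b)$ is the line $\ell=(a,b)$ together with its point $z=(x,ax+b)$. Flags carry the measure $dx\,da\,db=dx\,dy\,da$.

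For a set $F$ of flags, the *fibre* $F_\ell$ is the set of abscissas of its flags with line $\ell$. Similarly, $F^z$ is the set of slopes of its flags with point $z$. To *shrink* $F$ is to replace it by a subset of positive measure. "Almost every fibre" means almost every $\ell$ with $|F_\ell|>0$. Null sets of points or lines carry null sets of flags. We discard them freely and take all sets and functions to be Borel.

A *pair* on a set $F$ of positive measure consists of measurable families of subspaces $Z_z$ and $W_\ell$ of $\mathbb R^N$, each of constant dimension, with $Z_z\subset W_\ell$ for every flag of $F$. Let $P(z)$ and $Q(\ell)$ be the orthogonal projections onto them. The pair is *tight* if both of the following hold.

- **(T1)** For almost every $\ell$, each nonzero $v\in W_\ell$ has $P(z)v\ne0$ for almost every $x\in F_\ell$.
- **(T2)** For almost every $z$, each nonzero $v\perp Z_z$ has $v\notin W_\ell$ for almost every $a\in F^z$.

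Tightness survives shrinking. By (T1), the spaces $Z_z$ along any part of the fibre of positive measure span $W_\ell$.

*Given $F$ and measurable subspaces $Z^0_z$, after shrinking there is a tight pair with $Z\supset Z^0$ for which (T1) also holds with $Z^0$ in place of $Z$.*

To see this, first make $\dim Z^0$ constant. Among pairs $(Z^0,W)$ on subsets of $F$, choose one with $\dim W$ least. If (T1) failed, we could select an offending vector $v(\ell)$ measurably, by the Jankov–von Neumann theorem (Kechris (1995), Theorem 18.1). Then $W\cap v^\perp$ would give a smaller pair on a set of flags of positive measure. Next keep $W$ and, shrinking again, choose $Z\supset Z^0$ of greatest dimension. A failure of (T2) would let us enlarge $Z$ in the same way.

**Lemma 2.** *Let $(Z,W)$ be a tight pair on $F$.*

*(a) After shrinking, $P$ and $Q$ agree on the points and lines of $F$ with Lipschitz functions from $\mathbb R^2$ to the symmetric matrices.*

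*(b) Suppose $P$ agrees on the points of $F$ with a Lipschitz function whose $y$-derivative vanishes there. Then, after shrinking, $Q$ is constant on the lines of $F$.*

**Proof.** We use operator norms, and $\succeq$ denotes the order on symmetric matrices.

*Step 1: two inequalities.* Let $G\subset F_\ell\cap F_{\ell'}$ be bounded, and let $z,z'$ be the points of $\ell,\ell'$ with abscissa $x$. If $M=\int_GP(z)\,dx\succeq cQ(\ell)$, then

$$\|Q(\ell')-Q(\ell)\|\le c^{-1}\Big\|\int_G\big(P(z')-P(z)\big)\,dx\Big\|. \tag{10}$$

Indeed, projections of equal rank satisfy $\|Q'-Q\|=\|(I-Q')Q\|$. Since $M$ has range $W_\ell$, this is at most $c^{-1}\|(I-Q')M\|$. Now use $(I-Q')P(z')=0$.

Dually, let $G\subset F^z\cap F^{z'}$ be bounded, and let $\ell,\ell'$ be the lines of slope $a$ through $z,z'$. If $\int_G(I-Q(\ell))\,da\succeq c(I-P(z))$, then

$$\|P(z')-P(z)\|\le c^{-1}\Big\|\int_G\big(Q(\ell')-Q(\ell)\big)\,da\Big\|. \tag{11}$$

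*Step 2: good points.* Let $\mathbb D$ be the closed unit disc, and let $\Omega$ be the set of flags with point in $\mathbb D$ and $|a|\le1$. There is an absolute constant $c_0>0$ with the following property. For every $z\in\mathbb D$, a set of slopes in $[-1,1]$ of measure at least $c_0$ gives lines through $z$ that meet $(1-c_0)\mathbb D$ in $x$-measure at least $c_0$. Fix $\eta>0$ with $3\eta+6\eta^{1/4}\le c_0$.

We may assume that $F$ is bounded. In the flag coordinates $(x,y,a)$, the map

$$(x,y,a)\mapsto(x_0+rx,\ y_0+ra_0x+r^2y,\ a_0+ra)$$

is induced by an affine map of the plane that preserves verticals. For fixed $(x,y,a)$, the right side is a volume-preserving affine function of $(x_0,y_0,a_0)$ which tends to the identity as $r\to0$. Hence the measure of the part of $\Omega$ sent outside $F$, averaged over $(x_0,y_0,a_0)\in F$, tends to zero. The lemma is invariant under these maps. We may therefore assume $F\subset\Omega$ and $|\Omega\setminus F|<\eta^3/10$.

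Given $c>0$, make the following definitions.

- A line is *good* if $|\Omega_\ell\setminus F_\ell|\le\eta$, and $\int_GP\,dx\succeq cQ(\ell)$ for all $G\subset F_\ell$ with $|G|\ge\eta$.
- A point $z\in\mathbb D$ is *good* if all slopes in $[-1,1]$ outside a set of measure $\eta$ give flags of $F$ with good lines, and $\int_G(I-Q)\,da\succeq c(I-P(z))$ for all $G\subset F^z$ with $|G|\ge\eta$.

By tightness and compactness of the unit sphere, almost every line and point satisfies its matrix inequalities for some $c>0$. As $c\to0$, Markov's inequality bounds the measure of the bad lines by $\eta^2/10+o(1)$. It then bounds that of the bad points by $3\eta/10+o(1)$. Fix a small $c$ and a compact set $K$ of good points with $|\mathbb D\setminus K|<\eta$.

Put $e=(0,1)$ and $\Delta_hP(z)=P(z+he)-P(z)$, and define

$$\omega(h)=\sup\{\|\Delta_hP(z)\|:z,\ z+he\in K\}\le1.$$

The supremum of the empty set is taken to be zero.

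*Step 3: a bound at most points gives a bound at all good points.* We claim that, for $0<h<c_0$,

$$\|\Delta_hP\|\le t\text{ on }\mathbb D\setminus B\text{ and }|B|\le2\eta\quad\Longrightarrow\quad\omega(h)\le4t/c^2. \tag{12}$$

Let $z=(x,y)$ and $z+he$ lie in $K$. The map $(a,x')\mapsto(x',y+a(x'-x))$ on $[-1,1]^2$ has Jacobian $|x'-x|$. Splitting at $|x'-x|=\sqrt\eta$ shows that the preimage of $B$ has measure at most $6\sqrt\eta$. So, outside a set of slopes of measure $6\eta^{1/4}$, the line through $z$ meets $B$ in $x'$-measure at most $\eta^{1/4}$.

By the choice of $\eta$, a set of slopes of measure at least $\eta$ has this property, has the chord property of Step 2, and gives flags of $F$ with good lines at both $z$ and $z+he$. For each such slope the two fibres share a set of abscissas of measure at least $\eta$ at which the lower point avoids $B$. By (10), the projections $Q$ of the two lines differ by at most $2t/c$. Now (11) gives (12).

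*Step 4: $\omega(h)=O(h)$.* Suppose that $\omega(h)/h$ is unbounded. Choose $h_j$ at which $\omega(t)/(t+1/j)$ attains at least half of its supremum, and put $\omega_j=\omega(h_j)$. Then

$$h_j\to0,\qquad h_j/\omega_j\to0,\qquad\omega(t)\le2\omega_j(1+t/h_j)\quad\text{for all }t>0.$$

Extend $P|_K$ to a bounded Borel function $\hat P$ as follows. On each vertical line, interpolate linearly across the gaps of $K$ and continue constantly beyond its ends. Put $\hat P=0$ on verticals missing $K$.

A vertical segment of length $h_j$ consists of at most two parts of gaps and one segment with both ends in $K$. Across each of these $\hat P$ changes by at most $4\omega_j$. Thus $u_j=\Delta_{h_j}\hat P/\omega_j$ is bounded by $12$. It tends to zero as a distribution, since $h_j/\omega_j\to0$.

We next use the compactness of the Radon transform, in the following form. For any bounded set $G\subset\Omega$ of flags,

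$$\int_{G_\ell}u_j(x,ax+b)\,dx\to0\quad\text{in }L^1(da\,db). \tag{13}$$

To prove it, approximate $G$ in measure by finite unions of boxes. It then suffices to treat the full line integrals of scalar functions $v_j$ that have a common compact support and tend weakly to zero in $L^2$. Their Fourier transform in $b$ is $\hat v_j(-a\xi,\xi)$. The integral of its squared modulus over $|a|\le1$, $|\xi|>M$ is at most $\|\hat v_j\|_2^2/M$. The integral over $|a|\le1$, $|\xi|\le M$ tends to zero by dominated convergence. This proves (13).

Let $G$ be the set of flags of $F$ with point in $K$. Let $G_j$ consist of the flags of $G$ whose vertical translate by $h_j$ is also in $G$. Then $|G\setminus G_j|\to0$. Pass to a subsequence along which (13) holds for almost every line, and along which $|(G\setminus G_j)_\ell|$ and $|(G\setminus G_j)^z|$ tend to zero almost everywhere.

By (T1), on almost every fibre of $G$ we have $\int_{(G_j)_\ell}P\,dx\succeq c(\ell)Q(\ell)$ for large $j$, with $c(\ell)>0$. By (10) and (13),

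$$Q(a,b+h_j)-Q(a,b)=o(\omega_j)$$

on almost every fibre. For almost every $z\in K$, this holds for almost every slope in $F^z$. Apply (11) to a subset of $(G_j)^z$ of measure at least $\eta$ on which the convergence is uniform. It follows that $u_j\to0$ almost everywhere on $K$.

Also $|K\setminus(K-h_je)|\to0$. So for any $\varepsilon>0$ and large $j$, the hypothesis of (12) holds with $t=\varepsilon\omega_j$. This gives $\omega_j\le4\varepsilon\omega_j/c^2$, a contradiction for small $\varepsilon$.

*Step 5: proof of (a).* By (T1) and separability of $L^1[-1,1]$, there are $c'>0$ and a set $L$ of lines of positive measure with these properties: $|G_\ell|>0$ and $\int_{G_\ell}P\,dx\succeq2c'Q(\ell)$ on $L$, and any two of these fibres have symmetric difference of measure at most $c'$. Applying (10) to their intersection gives

$$\|Q(\ell')-Q(\ell)\|\le\frac2{c'}\sup\{\omega(h):h\le|a-a'|+|b-b'|\},\qquad\ell,\ell'\in L. \tag{14}$$

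By Step 4, $Q$ is Lipschitz on $L$. Repeat this argument with (T2) and (11), using the flags of $G$ with line in $L$. It shows that $P$ is Lipschitz on a set of points carrying a positive measure of these flags. Extend both functions entry by entry.

*Step 6: proof of (b).* By Step 4, $\hat P$ is Lipschitz on verticals and $\Lambda(t)=\sup_{h\le t}\omega(h)/h$ is finite. The hypothesis gives $\partial_y\hat P=0$ almost everywhere on $K$.

Let $\nu_h(z)$ be the length of the part of the segment $[z,z+he]$ outside $K$. For $h\le t$ and almost every $z\in K\cap(K-he)$, only the gaps contribute to $\Delta_hP(z)$, so

$$\|\Delta_hP(z)\|\le\Lambda(t)\,\nu_h(z).$$

By continuity of translation in $L^1$, we have $\int_K\nu_h/h\to0$ as $h\to0$. Given $\varepsilon>0$, (12) therefore gives $\omega(h)\le4\varepsilon\Lambda(t)h/c^2$ for all $h\le t$, once $t$ is small. Taking $\varepsilon<c^2/4$ forces $\Lambda(t)=0$. By (14), $Q$ is locally constant on $L$. ∎

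**Lemma 3.** *Let $T:E\to\mathbb R^N$ be measurable, with $v\cdot T\ne0$ almost everywhere for each $v\ne0$. Let $F$ be a set of flags of positive measure with points in $E$. After shrinking $F$, on almost every fibre*

$$N\le\sum_{j\ge0}\dim U_j,$$

*where $U_0$ is the space of functions $v\cdot T$ on $F_\ell$, modulo null sets, and $U_j=\{u:u,xu,\dots,x^ju\in U_0\}$.*

**Proof.** Put $T_0=T$ and $Z_{-1}=W_{-1}=\{0\}$. Given $T_j$, construct a tight pair $(Z_j,W_j)$ from $Z^0=Z_{j-1}+\mathbb RT_j$. Make its projections $P_j,Q_j$ Lipschitz by Lemma 2(a), and set

$$T_{j+1}=(\partial_yP_j)T_j.$$

We shrink $F$ at each stage. By (T1) for $Z^0$ and induction, $W_j$ is the span of the values of $T_0,\dots,T_j$ along any part of the fibre of positive measure. These spaces increase, so we may stop at an index $J$ with $W_{J+1}=W_J$.

A locally Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. We may therefore differentiate the identity $(I-Q_j(a,b))P_j(x,ax+b)=0$ almost everywhere on $F$. This gives

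$$(\partial_bQ_j)P_j=(I-Q_j)\partial_yP_j,\qquad(\partial_aQ_j)P_j=x(I-Q_j)\partial_yP_j. \tag{15}$$

For $i<j$, differentiating $P_jP_i=P_i$ gives $(\partial_yP_j)T_i=(I-P_j)T_{i+1}=0$. Hence

$$\begin{gathered}(\partial_bQ_j)T_i=(\partial_aQ_j)T_i=0\quad(i<j),\\ (\partial_bQ_j)T_j=(I-Q_j)T_{j+1},\qquad(\partial_aQ_j)T_j=x(I-Q_j)T_{j+1}.\end{gathered} \tag{16}$$

We first show that $W_J=\mathbb R^N$. Since $T_{J+1}\in W_J$, (16) shows that $\partial_bQ_J$ annihilates $T_0,\dots,T_J$ along the fibre. So it annihilates $W_J$. By (15), the range of $\partial_yP_J(z)$ lies in $W_J$ for almost every slope in $F^z$. By (T2) it lies in $Z_J$.

Thus $\partial_yP_J=P_J\,\partial_yP_J$, and by symmetry also $\partial_yP_J=(\partial_yP_J)P_J$. Differentiating $P_J^2=P_J$ now gives $\partial_yP_J=0$. By Lemma 2(b), $W_J$ is one fixed subspace on a set of flags of positive measure. That subspace contains $T(z)$ for a set of points of positive measure, so it is $\mathbb R^N$ by hypothesis. Since $\dim W_J$ is constant, $W_J=\mathbb R^N$ throughout.

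Now fix a typical fibre, and let $\Gamma_j$ be the space of functions $v\cdot T_j$ on it with $v\perp W_{j-1}$. The map $v\mapsto v\cdot T_j$ on $W_{j-1}^\perp$ has kernel $W_j^\perp$. Therefore $\sum_{j=0}^J\dim\Gamma_j=N$.

Let $v\perp W_j$, and put $v_b=(\partial_bQ_j)v$ and $v_a=(\partial_aQ_j)v$. These vectors do not depend on $x$. By (16) and symmetry of the matrices, both are orthogonal to $W_{j-1}$, and

$$v_b\cdot T_j=v\cdot T_{j+1},\qquad v_a\cdot T_j=x\,v\cdot T_{j+1}.$$

So $\Gamma_{j+1}+x\Gamma_{j+1}\subset\Gamma_j$. Since $\Gamma_0=U_0$, we get $\Gamma_j\subset U_j$. ∎

**Proof of Proposition 4.** We prove a slightly stronger statement by induction on $m$. For every set $F$ of flags with points in $E$, the functions $w_1,\dots,w_m$ are linearly independent over $\mathbb R[x]$ on almost every fibre. The case $m=1$ holds because $w_1\ne0$ almost everywhere.

Suppose the statement fails for $m$. The existence of a relation of given degree is a measurable condition on the line, expressed by a weighted Gram determinant. After shrinking, every fibre therefore carries a nontrivial relation $\sum_i\pi_i(x)w_i=0$ of degree at most some fixed $D$.

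For an integer $r$, apply Lemma 3 to the vector $T$ of all functions $x^\alpha y^\beta w_i$ with $\alpha+\beta\le r$. Its length is $N=m(r+1)(r+2)/2$. On almost every fibre of the shrunken set, $w_1,\dots,w_{m-1}$ are independent by induction, and so $\pi_m\ne0$.

For $u\in U_0$, eliminating $w_m$ gives a unique representation

$$\pi_mu=\sum_{i<m}\sigma_i(x)w_i,\qquad\deg\sigma_i\le r+D.$$

If also $x^ju\in U_0$, uniqueness gives $\deg\sigma_i\le r+D-j$. Hence $\dim U_j\le(m-1)(r+D+1-j)_+$, and Lemma 3 yields

$$m(r+1)(r+2)\le(m-1)(r+D+1)(r+D+2).$$

This is false for large $r$. ∎

### Proof of Proposition 2

We begin with the planar case.

**Lemma 4.** *Let $S\subset\mathbb R^2$ be measurable. Let $V$ be a finite-dimensional space of measurable real functions on $S$ that contains the constants. For almost every $k$-star with centre in $S$,*

$$J(\delta):=\inf_{g\in V}\ \int_Se^{-g}\int_{S\cap A_\delta}e^{g}\ \ge\ \delta^2\rho_k(\delta)^{1-o(1)}.$$

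**Proof.** *Step 1: polynomial coefficients.* The measurable functions on a set of positive measure, modulo null sets, form a vector space over the field $\mathbb R(x,y)$. Within any part of $S$ of positive measure, choose a subset $E$ of positive measure on which the span of $V$ over this field has least dimension $m$.

Take a basis of the span and divide it by a common denominator. We obtain $w=(w_1,\dots,w_m)$ and $D$ such that each $g\in V$ equals $\pi\cdot w$ almost everywhere on $E$, for a polynomial vector $\pi$ of degree at most $D$. By minimality of $m$, no nontrivial polynomial relation among the $w_i$ holds on a subset of positive measure. So $w$ satisfies the hypothesis of Proposition 4.

By Lusin's theorem we may take $E$ compact and $w$ continuous on $E$. Countably many such sets exhaust $S$ up to a null set. It therefore suffices to treat stars with centre in one of them.

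*Step 2: typical stars.* Let $L_c$ be the set of lines on which

$$\int_{\ell\cap E}|\sigma(x)\cdot w|^2dx\ge c\|\sigma\|^2$$

for all polynomial vectors $\sigma(x)$ of degree at most $D$. Here $\|\sigma\|$ is the Euclidean norm of the coefficients. By Proposition 4, almost every line meeting $E$ in positive length belongs to some $L_c$. Since $E$ and $w$ are bounded, there is $c_1=c_1(c)\in(0,1]$ such that on each line of $L_c$, and for each $\sigma$,

$$|\sigma\cdot w|\ge c_1\|\sigma\|\quad\text{on a part of }\ell\cap E\text{ of }x\text{-measure at least }c_1. \tag{17}$$

Almost every star with centre $z_0\in E$ has the following two properties.

(i) For some $c>0$ and each $i$, the line $\{s_i=\beta\}$ belongs to $L_c$ for all $\beta\in[-\delta,\delta]$ outside a set of measure $o(\delta)$.

(ii) The proportion of the parallelogram $\{|s_1|\le\alpha,\ |s_2|\le\alpha'\}$ occupied by $E$ tends to one as $\alpha,\alpha'\to0$, at arbitrary relative rates.

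Property (i) follows from the Lebesgue density theorem in the intercept and Fubini's theorem. For (ii) we use the strong density theorem (Saks (1937), Chapter IV). It states that almost every point of a planar measurable set has density one with respect to rectangles with sides parallel to the axes and diameter tending to zero. Apply it in the coordinates determined by each fixed pair of slopes, and use Fubini's theorem again.

Fix such a star and move the origin to $z_0$. The constants below do not depend on $g$ or $\delta$.

*Step 3: bounds on the coefficients.* Take $g=\pi\cdot w\in V$ for which the product of the two integrals is finite. Add a constant so that $\int_Se^{-g}=\delta$, and write $\int_{S\cap A_\delta}e^g=\delta R$. Put $\lambda=\ln(4(1+R)/c_1)$. By Markov's inequality,

$$|\{z\in S\cap A_\delta:|g(z)|>\lambda\}|\le c_1\delta/4.$$

Fix $i$ and let $\delta$ be small. For a set of $\beta\in[-\delta,\delta]$ of measure at least $\delta$, the line $\{s_i=\beta\}$ lies in $L_c$ and meets this exceptional set in $x$-measure less than $c_1$. By (17), the restriction of $\pi$ to such a line has norm at most $\lambda/c_1$.

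Each coefficient of this restriction is a polynomial in $\beta/\delta$ of degree at most $D$. Lagrange interpolation at $D+1$ well-separated admissible values gives the following, when $\pi$ is written in the coordinates $(x,s_i)$:

$$\text{the coefficient of }x^rs_i^j\text{ is }O(\lambda\delta^{-j}). \tag{18}$$

We draw two consequences. First, in the coordinates $(s_1,s_2)$ the coefficient of $s_1^js_2^r$ is $O(\lambda\delta^{-\min(j,r)})$. This follows by using (18) for both $i=1$ and $i=2$.

Second, write the homogeneous part of $\pi$ of degree $r$ as $x^r\varphi(y/x)$, where $\deg\varphi\le r$. Then (18) says that $\varphi^{(j)}(a_i)=O(\lambda\delta^{-j})$. The values with $i\le k$ and $j\le\lfloor r/k\rfloor$ determine $\varphi$ by Hermite interpolation. So this homogeneous part has coefficients $O(\lambda\delta^{-r/k})$.

*Step 4: a larger set on which $g$ hardly changes.* For small $\kappa>0$ define

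$$A'=\{|s_1|\le\kappa\delta,\ |s_2|\le\kappa\}\subset A_\delta,$$

$$B=\begin{cases}\{|s_1|,|s_2|\le\kappa,\ |s_1s_2|\le\kappa\delta\},&k=2,\\ \{|s_1|,|s_2|\le\kappa\delta^{1/k}\},&k\ge3.\end{cases}$$

By Step 3, $|\pi(0)|\le C\lambda$ and $|\pi(z)-\pi(0)|\le C\kappa\lambda$ on $A'\cup B$, with $C$ independent of $\kappa$. Let $\varepsilon>0$. Since $w$ is continuous on $E$, we can fix $\kappa$ so small that

$$|g-\pi(0)\cdot w(0)|\le\varepsilon\lambda\quad\text{almost everywhere on }E\cap(A'\cup B). \tag{19}$$

We also take $\kappa$ so small that the proportions in (ii) are at least $3/4$ for $\alpha,\alpha'\le\kappa$. Then

$$|E\cap A'|\ge c_\kappa\delta,\qquad|E\cap B|\ge c_\kappa\delta\rho_k(\delta). \tag{20}$$

Only the second bound for $k=2$ needs comment. The set $B$ contains the disjoint pieces

$$\{\tau/2<|s_2|\le\tau,\ |s_1|\le\kappa\delta/\tau\},\qquad\tau=\kappa2^{-j}\ge\delta.$$

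Each is half of a parallelogram as in (ii), so $E$ fills at least half of it. Each has area proportional to $\kappa\delta$, and their number is of order $\ln(1/\delta)$.

By (19) and (20),

$$\delta^2R\ge\int_{E\cap B}e^{-g}\int_{E\cap A'}e^g\ge c_\kappa^2\,e^{-2\varepsilon\lambda}\,\delta^2\rho_k(\delta).$$

Thus $(1+R)^{1+2\varepsilon}\ge c_\varepsilon\rho_k(\delta)$ for all small $\delta$, uniformly in $g$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Proposition 2.** Let $f_{12}$ be the density of $(X_1,X_2)$. For each $a$, the variable $X_2-aX_1$ has density $b\mapsto\int f_{12}(x,ax+b)\,dx$. This is finite for almost every line, and positive for almost every flag whose point lies in $\{f_{12}>0\}$. Lebesgue differentiation in $b$ gives $p(A_\delta)\asymp\delta$ for almost every star in the statement.

Write points of $\mathbb R^d$ as $(z,u)$ with $z\in\mathbb R^2$. When $d=2$ the variable $u$ is simply omitted. For rational $\gamma>0$ let $\mathcal S=\{f>\gamma\}$, and let $S_u$ be its planar slices. Let $V$ be the span of $1$, $\ln f_*$ and the coordinates of $T$ on $\mathcal S$. It contains $-\ln f_\theta$ for every $\theta$.

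Let $J_u(\delta)$ be the quantity in Lemma 4 for the restriction of $V$ to $S_u$. It is the infimum of a Borel function over a finite-dimensional parameter, so it is universally measurable in $u$ and the star. It is also monotone in $\delta$, so its asymptotics are determined along $\delta=2^{-j}$.

Fubini's theorem and Lemma 4 now apply. For almost every star, every rational $\gamma$, and almost every $u$ in $U=\{u:f(z_0,u)>\gamma\}$,

$$\frac{J_u(\delta)}{\delta^2\rho_k(\delta)^{1-\varepsilon}}\to\infty\quad\text{for every }\varepsilon>0.$$

If $f_{12}(z_0)>0$, choose $\gamma$ so that $U$ has positive measure. Since $\int_{\mathcal S}f_\theta\le1$, (1) and the Cauchy–Schwarz inequality give, for every $\theta$,

$$R(A_\delta,f_\theta)\ \ge\ \frac{\gamma^2}{p(A_\delta)^2}\int_{\mathcal S}f_\theta\int_{\mathcal S\cap A_\delta}\frac1{f_\theta}\ \ge\ \frac{\gamma^2}{p(A_\delta)^2}\Big(\int_UJ_u(\delta)^{1/2}du\Big)^2.$$

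The right side does not depend on $\theta$. By Fatou's lemma and $p(A_\delta)\asymp\delta$, its ratio to $\rho_k(\delta)^{1-\varepsilon}$ tends to infinity for every $\varepsilon>0$. This proves (5). ∎
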